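\documentclass[12pt]{article}

\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\st}{s.t.}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Prob}{Prob}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Certifying Optimality in a Class of Gaussian Quadratic Programs:
Semidefinite Exactness Below a Threshold, Lattice Hardness Above It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider quadratically constrained quadratic programs (QCQPs) with
independent Gaussian coefficients, $n$ variables confined to a ball of radius
$n^\alpha$, and $n^\beta$ inequality constraints, where $\alpha\ge0$ and
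$0<\beta<1$. Let $\beta^*=\max\{1/3,\,1-4\alpha\}$. For $\beta<\beta^*$, we show
that the Shor semidefinite relaxation is exact with high probability. Our main
result is that, for $\beta>\beta^*$, no always-valid lower bound computable in
polynomial time is exact with probability bounded away from zero, unless
standard lattice problems can be approximated within polynomial factors, in the
worst case, in quantum polynomial time. Under this lattice assumption, neither
a stronger relaxation nor branch-and-bound can improve on the exponent reached
by the Shor relaxation. Both results extend to any polynomial number of
constraints when the right-hand sides are shifted so that a typical boundary
point of the ball violates about $n^\beta$ of them. The hardness concerns
certified optimization and does not apply to heuristics that may err.
\end{abstract}

\section{Introduction}

Consider the {\em quadratically constrained quadratic program\/} (QCQP)
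\begin{align}
\min \ \ & x^TCx+2c^Tx \label{equ:qcqp}\\
\st \ \ & x^TA_ix+2a_i^Tx\le b_i \ \ \forall\ i=1,\ldots,m, \qquad x^Tx\le\rho^2 \nonumber
\end{align}
in the variable $x\in\RR^n$, where the symmetric matrices $C,A_i$ may be
indefinite. Its {\em Shor relaxation\/} is the semidefinite program (SDP)
\begin{align}
\min \ \ & C\bullet X+2c^Tx \label{equ:sdp}\\
\st \ \ & A_i\bullet X+2a_i^Tx\le b_i \ \ \forall\ i=1,\ldots,m, \qquad
I\bullet X\le\rho^2,\qquad X\succeq xx^T, \nonumber
\end{align}
where $\bullet$ is the trace inner product. We call (\ref{equ:sdp})
{\em exact\/} if it has an optimal solution with $X=xx^T$. An exact relaxation
delivers a global minimizer of (\ref{equ:qcqp}) together with a proof of its
optimality.

Burer and Ye \cite{BY} raised the prospect that random data make
(\ref{equ:qcqp}) globally solvable by convex optimization, even with
polynomially many constraints. An analysis of (\ref{equ:sdp}) alone cannot tell
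how far this prospect extends. Where (\ref{equ:sdp}) fails, a stronger
relaxation might succeed, or branch-and-bound might be fast on average. In this
paper we find, for a Gaussian model, one exponent below which (\ref{equ:sdp})
succeeds and above which the success of any such method would solve worst-case
lattice problems.

\subsection{Exactness under random data}

The random-data theorem of \cite{BY} is stated for $C\succeq0$, matrices $A_i$
with independent Gaussian eigenvalues, and $m\le n^q$, and the authors
conjecture an analog for random $C$. That paper should be read with its
published correction \cite{BYcorr}. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK}
draw the matrices from the Gaussian orthogonal ensemble (GOE) and prove
exactness, in a related model, for fixed $m$ as $n\to\infty$. Random diagonal
QCQPs are treated in \cite{Locatelli}, random standard quadratic programs in
\cite{Chen}, and the rank of random SDPs over correlation matrices in
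\cite{EH}.

We follow \cite{WK} in using the GOE, and we take all of the data to be random,
including the objective. In the simplest version of our model, the coefficients
of (\ref{equ:qcqp}) are independent centered Gaussians, $\rho\approx n^\alpha$,
and $m\approx n^\beta$ with $\beta<1$. The general version allows
$m\approx n^q$ for any $q\ge\beta$. There the $b_i$ share a mean, chosen so that
a given point with $\|x\|=\rho$ violates about $n^\beta$ constraints. Define
\[
\beta^*:=\max\{1/3,\ 1-4\alpha\}.
\]
In Section \ref{sec:below} we prove that (\ref{equ:sdp}) is exact with high
probability when $\beta<\beta^*$ (Theorem \ref{the:exact}). The two terms in
$\beta^*$ cross at $\rho=n^{1/6}$, which corresponds to a critical scale found
by Fyodorov and Le Doussal \cite{FL} for the case $m=0$.

\subsection{Hardness under random data}

By a {\em bounding algorithm\/} we mean a polynomial-time algorithm, possibly
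randomized, whose output on every instance of (\ref{equ:qcqp}) is a lower bound
on the optimal value. The output $-\infty$ is allowed. Every tractable
relaxation gives such an algorithm, and so does every global solver that is run
with a polynomial time limit.

Our main result, Theorem \ref{the:hard} in Section \ref{sec:hard}, concerns
$\beta^*<\beta<1$. In this range, discarding all $m$ random constraints gives a
bound with relative error $O(n^{\beta-1})$. We show that, if a bounding
algorithm achieves relative error $n^{\beta-1-\epsilon}$ with constant
probability, for some fixed $\epsilon>0$, then the lattice problems GapSVP and
SIVP can be approximated within polynomial factors in quantum polynomial time,
on all inputs. That this is impossible is a standard assumption of lattice-based
cryptography \cite{Regev}. For example, take $\rho\approx\sqrt n$ and centered
data. Then (\ref{equ:sdp}) solves instances with $n^{0.33}$ constraints, while
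under the lattice assumption no efficient method certifies the optimal value of
instances with $n^{0.34}$ constraints. We know of no earlier result in which an
SDP exactness threshold for random QCQPs is matched by hardness derived from a
worst-case assumption.

The proof has two parts. In Section \ref{sec:value} we determine the optimal
value quite precisely. Above the threshold, the objective is almost constant on
a sphere in a space of dimension $d=n^\delta$, for a small $\delta>0$. The
optimal value is then governed by the cost of moving from this sphere to the
feasible set, which is proportional to the sum of the squared constraint
violations. Since the function $t\mapsto\max\{t,0\}^2$ is not smooth, a ripple
of frequency $d$ in the distribution of the constraint values changes this cost
by a fraction of order $d^{-3}$. In Section \ref{sec:hard} we create such a
ripple at a hidden point. An accurate lower bound would reveal its presence.

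Several ingredients come from earlier work. Hiding a good solution in order to
rule out certification is the method of Bandeira, Kunisky and Wein \cite{BKW},
who treat the Sherrington--Kirkpatrick model under an average-case conjecture.
Our ripple comes from the continuous learning with errors (CLWE) problem of
Bruna, Regev, Song and Tang \cite{BRST}, who prove its worst-case hardness and
also transform its samples by rejection. Correlations between such periodic
signals and nonsmooth functions underlie hardness results for agnostic learning
\cite{DKR,Tiegel}. Vafa and Vaikuntanathan \cite{VV} derive the hardness of two
random discrete search problems, the symmetric perceptron and number
partitioning, from lattices. Our lower bound on the optimal value uses Gordon's
inequality \cite{Gordon}, much as Stojnic \cite{Stojnic} does for random linear
inequalities.

\subsection{Assumptions and basic setup}

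The following model is in force throughout.

\begin{assumption}\label{ass:model}
Rational numbers $\alpha\ge0$, $0<\beta<1$ and $q\ge\beta$ are fixed, and
\[
\rho=\lceil n^\alpha\rceil,\qquad m=\lceil n^q\rceil,\qquad
\tau=\sqrt{2(q-\beta)\log n}.
\]
Apart from the symmetry of the matrices, all data are independent. The entries
of $c,a_i$ and the off-diagonal entries of $C,A_i$ are $N(0,1)$, the diagonal
entries are $N(0,2)$, and $b_i\sim N(\sqrt2(\rho^2+1)\tau,\,2)$.
\end{assumption}

\noindent The centered model is the case $q=\beta$. An event holds {\em with
high probability\/} (w.h.p.) if its probability tends to 1, and {\em with
overwhelming probability\/} (w.o.p.) if its failure probability is $O(n^{-a})$
for every fixed $a$. We always take $n$ large. Standard facts on Gaussian
concentration, nets and comparison can be found in \cite{Vershynin}.

It is convenient to rescale. Replace $x$ by $\rho x$, add an independent
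$N(0,2)$ constant to the objective, and divide all functions by $\rho^2\sqrt n$.
With $\sigma:=1/\rho$ and $\hat x:=(\sigma,x)\in\RR^{n+1}$, the problem becomes
\begin{equation}\label{equ:scaled}
\OPT=\min\{g_0(x):\ g_i(x)\le\theta\ \ \forall\ i\ge1,\ \ \|x\|\le1\},
\qquad g_i(x):=\hat x^TG_i\hat x .
\end{equation}
Here $\theta:=s_0\tau$, where $s_0:=\sqrt{2/n}\,(1+\sigma^2)$ is the standard
deviation of $g_i(x)$ for unit $x$. The matrices $G_0,\ldots,G_m$ are
independent GOE matrices of order $n+1$, scaled so that
$G_i\bullet U\sim N(0,2\|U\|_F^2/n)$ for symmetric $U$. In every orthonormal
basis, their entries on and above the diagonal are independent. A direction
$z\in\RR^n$ is identified with $(0,z)\in\RR^{n+1}$.

From now on $C$ and $c$ denote the rescaled blocks of $G_0$. Let
$\lambda_1\le\cdots\le\lambda_n$ be the eigenvalues of $C$, and let $f$ be a
unit eigenvector for $\lambda_1$. Let $\varphi$ be the density of
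$\zeta\sim N(0,1)$, write $t_+:=\max\{t,0\}$, and put
\[
M:=m\,\EE(\zeta-\tau)_+^2,\qquad k:=2n^\beta .
\]
We have $m\varphi(\tau)\sim n^\beta/\sqrt{2\pi}$. Also
$\varphi(\tau+t)\le\varphi(\tau)e^{-t^2/2}$ for $t\ge0$, and
$\varphi(\tau+t)\ge\varphi(\tau)/e$ for $0\le t\le1/(1+\tau)$. Consequently
\begin{equation}\label{equ:counts}
k/\log^2n\le M\le k,\qquad m\Prob(\zeta>\tau-1/\log n)\le0.3\,k .
\end{equation}

We need three facts about random matrices.
\begin{itemize}
\item[(F1)] Let $\gamma_j$ be the $j/n$ quantile of the semicircle law on
$[-2,2]$, so that $\gamma_j+2=O((j/n)^{2/3})$. For every fixed $\delta>0$,
w.o.p.\ $\max_j|\lambda_j-\gamma_j|\le n^{-2/3+\delta}$ \cite{EYY}.
\item[(F2)] The gap $n^{2/3}(\lambda_2-\lambda_1)$ converges in law to a
positive random variable \cite{RRV}. Hence, for every fixed $\delta>0$, w.h.p.\
$\lambda_2-\lambda_1\ge n^{-2/3-\delta}$.
\item[(F3)] W.o.p., $\|\sum_{i=0}^my_iG_i\|\le10\|y\|$ for all $y$ with at most
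$k+1$ nonzero entries.
\end{itemize}
To see (F3), note that for a fixed unit $y$ the sum is a GOE matrix, whose norm
exceeds 5 with probability $e^{-\Omega(n)}$. A $\frac12$-net for each support
requires only $e^{o(n)}$ points in total.

\begin{lemma}\label{lem:resolvent}
Fix $\delta>0$, let $n^{-2/3+\delta}\le h\le1$, and put $K_h:=C+(2+h)I$. Then
w.o.p.
\[
K_h\succeq\tfrac h2I,\qquad \|K_h^{-1}c\|=O(h^{-1/4}\log n),\qquad
\tfrac1n\tr K_h^{-1}\ge1-2\sqrt h .
\]
\end{lemma}

\begin{proof}
By (F1) with $\delta/2$, the $j$-th eigenvalue of $K_h$ lies between
$\gamma_j+2+h/2$ and $\gamma_j+2+2h$. This gives the first claim. Under the
semicircle law, the integral of $(t+2+h/2)^{-2}$ is $O(h^{-1/2})$, and that of
$(t+2+2h)^{-1}$ is $1+h-\sqrt{2h+h^2}\ge1-\sqrt{2h}$. Both integrands are
decreasing, so $\frac1n\tr K_h^{-2}=O(h^{-1/2})$ and
$\frac1n\tr K_h^{-1}\ge1-\sqrt{2h}-1/(2nh)\ge1-2\sqrt h$. Finally, w.o.p.\ all
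coordinates of $c$ in the eigenbasis of $C$ are at most $n^{-1/2}\log n$ in
absolute value.
\end{proof}

We also recall the optimality conditions for trust-region problems \cite{MS}. A
unit vector $x$ minimizes $x^TQx+2p^Tx$ on the unit sphere if and only if
$(Q+\mu I)x=-p$ and $Q+\mu I\succeq0$ for some $\mu$. For a minimizer on the
unit ball, one adds $\mu\ge0$ and $\mu(1-\|x\|^2)=0$. In either case, the value
at any other point $x'$ exceeds the value at $x$ by
\begin{equation}\label{equ:trs}
(x'-x)^T(Q+\mu I)(x'-x)+\mu(\|x\|^2-\|x'\|^2).
\end{equation}

\section{Gaussian QCQPs Below the Threshold}\label{sec:below}

This section establishes the positive side of the threshold.

\begin{theorem}\label{the:exact}
Under Assumption \ref{ass:model}, if $\beta<\beta^*$, then the Shor relaxation
(\ref{equ:sdp}) is exact with probability tending to 1.
\end{theorem}

\noindent We prepare two lemmas. The first measures how far the objective is
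from having several minimizers. For $0<s\le1$, let $x_s$ minimize
$x^TCx+2sc^Tx$ on the unit sphere, let $\mu_s$ be its multiplier, and put
$\kappa_s:=\mu_s+\lambda_1\ge0$.

\begin{lemma}\label{lem:margin}
Fix $0<\delta<2/3$, and let $s=s(n)\in(0,1]$ be deterministic. Then w.h.p.:
\begin{itemize}
\item[(a)] $\kappa_s\ge sn^{-1/2-\delta}$;
\item[(b)] the distance from $x_s$ to the line spanned by $f$ is at most
$sn^{1/6+2\delta}$;
\item[(c)] $\kappa_s=\Omega(s^4)$, provided $s^6n$ is at least a fixed positive
power of $n$.
\end{itemize}
\end{lemma}

\begin{proof}
In the eigenbasis of $C$, the $c_j$ are independent $N(0,1/n)$, and
\[
(\lambda_j-\lambda_1+\kappa_s)[x_s]_j=-sc_j .
\]
The case $j=1$ gives $\kappa_s\ge s|c_1|$ and hence (a). For (b), take
$h=n^{-2/3+\delta}$. By (F1) and (F2),
$\lambda_j+2+h\le3n^{2\delta}(\lambda_j-\lambda_1)$ for $j\ge2$. The distance is
therefore at most $3n^{2\delta}s\|K_h^{-1}c\|$, and Lemma \ref{lem:resolvent}
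applies. For (c), let $j=\lfloor as^6n\rfloor$ with a small constant $a>0$.
Since $\|x_s\|=1$,
\[
\kappa_s\ge s(c_1^2+\cdots+c_j^2)^{1/2}-(\lambda_j-\lambda_1)
\ge s^4\big(\sqrt a/2-O(a^{2/3})\big)
\]
w.h.p., by (F1). The last factor is positive for small $a$.
\end{proof}

The second lemma shows that small multipliers have only a second-order effect,
uniformly.

\begin{lemma}\label{lem:stable}
Let $\mathcal U$ be a fixed compact set of positive semidefinite matrices of
trace at most 5. Let $G'(y):=G_0+\sum_iy_iG_i'$, where the sum runs over at most
$k$ independent copies $G_i'$ of $G_0$. Then
\[
\EE\Big[\min_{U\in\mathcal U}G_0\bullet U-
\min_{\|y\|\le r}\,\min_{U\in\mathcal U}G'(y)\bullet U\Big]
=O\big(r^2+r\sqrt{k/n}\big).
\]
\end{lemma}

\begin{proof}
By linearity we may restrict to $\|y\|=r$. With $R^2:=1+r^2$,
\[
\EE\big(G'(y)\bullet U-G'(y')\bullet U'\big)^2
=\tfrac2n\big(R^2\|U-U'\|_F^2+\|y-y'\|^2\,U\bullet U'\big).
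\]
Since $U\bullet U'\le25$, these increments are dominated by those of
$R\,G_0\bullet U+5\sqrt{2/n}\,\xi^Ty$, where $\xi$ is an independent standard
Gaussian vector. By the Sudakov--Fernique inequality, the expected double
minimum is at least $R\,\EE\min_{\mathcal U}G_0\bullet U-5r\sqrt{2k/n}$. Now use
$R-1\le r^2/2$ and $\EE\|G_0\|=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:exact}]
Fix $\delta>0$ with $8\delta<\beta^*-\beta$. If $\alpha>1/6$, also require
$3\delta<\alpha-1/6$. Put $r:=n^{(\beta-1)/2+\delta}$, so that $r=o(1)$ and
$\sqrt{k/n}\,\log n=o(r)$. All estimates below hold w.h.p. Since
$\mu_\sigma\ge-\lambda_1\ge1$, the point $x_\sigma$ minimizes $g_0$ on the ball.

{\em Step 1: the relevant constraints.} The variables
$\zeta_i:=g_i(x_\sigma)/s_0$ are independent standard Gaussians, independent of
$G_0$. By (\ref{equ:counts}), the set $J:=\{i:\zeta_i>\tau-1/\log n\}$ has at
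most $k$ elements. With fresh standard Gaussians $\zeta_i'$, define
\[
G_i':=G_i+\sqrt{2/n}\,(\zeta_i'-\zeta_i)\,
\hat x_\sigma\hat x_\sigma^T/\|\hat x_\sigma\|^2 .
\]
These are independent GOE matrices, independent of $G_0$ and of all $\zeta_i$,
and $\|G_i-G_i'\|_F=O(n^{-1/2}\log n)$. For $y\in\RR^J$, let
$G(y):=G_0+\sum_{i\in J}y_iG_i$, with blocks $C(y)$ and $c(y)$, and define
$G'(y)$ likewise. For $\|y\|\le r$ we have $\|y\|_1\le r\sqrt k$, and so
\begin{equation}\label{equ:small}
\|G(y)-G'(y)\|=o(r^2),\qquad
\sum_{i\in J}y_i(g_i(x_\sigma)-\theta)=o(r^2).
\end{equation}

{\em Step 2: the multipliers are small.} Let
$L_y:=g_0+\sum_{i\in J}y_i(g_i-\theta)$ and
$\psi(y):=\min_{\|x\|\le1}L_y(x)$. The gradient of $L_y$ along the sphere at
$x_\sigma$ is $2B^Ty$, where row $i$ of $B$ is the projection of
$G_i\hat x_\sigma$ on the tangent space. Given $G_0$ and the $\zeta_i$, the
$|J|\times(n-1)$ matrix $B$ has independent centered Gaussian entries of
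variance $(1+\sigma^2)/n$. Hence $\|B^Ty\|\ge\|y\|/2$ for all $y$. Let
$\|y\|=r$. By (F3), the second derivative of $L_y$ along any unit-speed great
circle is at most 100. A gradient step from $x_\sigma$ and (\ref{equ:small})
give
\[
\psi(y)\le\psi(0)+o(r^2)-r^2/200<\psi(0).
\]
As $\psi$ is concave, it attains its maximum over $y\ge0$ at some $y^*$ with
$\|y^*\|\le r$.

{\em Step 3: $L_{y^*}$ has a unique minimizer on the ball.} For a unit vector
$v$, let $R_v:=I-2vv^T$. We choose a number $s$ and a set $\mathcal S$ of pairs
$(x,v)$ of unit vectors as follows.
\begin{itemize}
\item If $\alpha<1/6$, then $s:=\sigma/2$ and $\mathcal S$ consists of the pairs
with $(v^Tx)^2\ge1/2$.
\item If $\alpha\ge1/6$, then $s:=n^{-1/6-3\delta}$ and $\mathcal S$ consists of
all pairs.
\end{itemize}
Put $F_y(x):=(s,x)^TG(y)(s,x)$ and
\[
\Delta(y):=\min_{(x,v)\in\mathcal S}\big[F_y(x)+F_y(R_vx)+v^TC(y)v\big]
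-2\min_{\|x\|=1}F_y(x)-\lambda_{\min}(C(y)).
\]

We claim that $\Delta(y)=0$ whenever $L_y$ has several minimizers on the ball.
Let $x$ be one of them, with multiplier $\mu$. By (\ref{equ:trs}), the positive
semidefinite matrix $C(y)+\mu I$ has a unit null vector $v$. Then
$v^TC(y)v=\lambda_{\min}(C(y))$. Moreover $(C(y)+\mu I)x=-\sigma c(y)$ forces
$v^Tc(y)=0$, so $F_y\circ R_v=F_y$. It suffices to find a minimizer $x'$ of
$F_y$ on the sphere with $(x',v)\in\mathcal S$. If $\alpha\ge1/6$, any minimizer
will do. If $\alpha<1/6$, take $x':=\frac12(x-(v^Tx)v)+tv$, with $t$ chosen so
that $\|x'\|=1$. Then $t^2\ge3/4$ and $(C(y)+\mu I)x'=-sc(y)$. This proves the
claim.

Next, $\Delta(y)\ge\Delta(0)-2n^\delta r^2$ for all $\|y\|\le r$. Indeed, by
(\ref{equ:small}) we may replace $G(y)$ by $G'(y)$. The first minimum then lies
at most $n^\delta r^2$ below its value at $y=0$, by Lemma \ref{lem:stable} and
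Markov's inequality. The other two minima lie at most
$O(r\sqrt{k/n}\log n)=o(r^2)$ above their values at $y=0$, as we see by
inserting $x_s$ and $f$, which are independent of the $G_i'$.

It remains to bound $\Delta(0)$. By (\ref{equ:trs}), it is at least the minimum
over $\mathcal S$ of
\[
\kappa_s\big(\|x-x_s\|^2+\|R_vx-x_s\|^2\big)
+(\lambda_2-\lambda_1)\big(1-(f^Tv)^2\big).
\]
If $\alpha<1/6$, the first term is at least
$\kappa_s\|x-R_vx\|^2/2\ge\kappa_s=\Omega(n^{-4\alpha})$, by Lemma
\ref{lem:margin}(c). Suppose $\alpha\ge1/6$. Since
$\|R_vx-x_s\|=\|x-R_vx_s\|$, the first term is at least $2\kappa_s(v^Tx_s)^2$.
Also $(f^Tx_s)^2\le2(v^Tx_s)^2+2(1-(f^Tv)^2)$. So (F2) and Lemma
\ref{lem:margin}(a),(b) give
\[
\Delta(0)\ge\tfrac12\min\{\kappa_s,\lambda_2-\lambda_1\}(f^Tx_s)^2
\ge\tfrac13n^{-2/3-4\delta}.
\]
In both cases $\Delta(0)\ge\frac13n^{\beta^*-1-4\delta}>2n^\delta r^2$. Thus
$\Delta(y^*)>0$, and $L_{y^*}$ has a unique minimizer $x^*$.

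By Danskin's theorem, $\psi$ is differentiable at $y^*$ with partial derivatives
$g_i(x^*)-\theta$. The optimality of $y^*$ then shows that $x^*$ satisfies the
constraints in $J$ and that $g_0(x^*)=\psi(y^*)$. If $\mu\ge0$ is the multiplier
of $x^*$, the quadratic $L_{y^*}(x)+\mu(\|x\|^2-1)-\psi(y^*)$ is nonnegative on
$\RR^n$. Hence $\psi(y^*)$ is at most the value of the Shor relaxation.

{\em Step 4: $x^*$ satisfies the other constraints.} By (\ref{equ:small}),
$g_0(x^*)\le L_{y^*}(x_\sigma)\le g_0(x_\sigma)+r^2$. So (\ref{equ:trs}) yields
\[
(x^*-x_\sigma)^T(C+\mu_\sigma I)(x^*-x_\sigma)+(1-\|x^*\|^2)\le r^2 .
\]
If $\alpha\le1/6$, Lemma \ref{lem:margin}(a),(c) give
$\kappa_\sigma=\Omega(n^{\beta^*-1-\delta})$, so
$\|x^*-x_\sigma\|=O(n^{-\delta})$. If $\alpha>1/6$, then (F2) and Lemma
\ref{lem:margin}(b) place both $x^*$ and $x_\sigma$ within $O(n^{-\delta})$ of
$\{f,-f\}$, and $\sigma\le n^{-\delta}$. In either case,
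$V:=\hat x^*(\hat x^*)^T-\hat x_\sigma\hat x_\sigma^T$ satisfies
$\|V\|_F=O(n^{-\delta})$. Given $G_0$ and the $\zeta_i$, the matrix $V$ is
independent of the $G_i'$ with $i\notin J$. For all these $i$, therefore,
\[
g_i(x^*)=g_i(x_\sigma)+G_i'\bullet V+(G_i-G_i')\bullet V
\le\theta-\frac{s_0}{\log n}+O(n^{-1/2-\delta}\log n)<\theta .
\]
Thus $x^*$ is feasible, and its value does not exceed that of the relaxation.
\end{proof}

\section{The Optimal Value Above the Threshold}\label{sec:value}

In this section and the next, $\beta^*<\beta<1$; in particular $\alpha>0$. Fix
$\delta>0$ with $30\delta\le\min\{\beta-\beta^*,1-\beta\}$, and put
\[
d:=\lfloor n^\delta\rfloor,\qquad \ell:=\frac M{2n},\qquad h:=d^{-4}\ell,\qquad
\eta:=d^{-8},\qquad \nu:=d^{-12}.
\]
By (\ref{equ:counts}), $\ell=n^{\beta-1+o(1)}$. Writing $\ll$ when the ratio is
at most a fixed negative power of $n$, our choice of $\delta$ gives
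\begin{equation}\label{equ:scales}
n^{-2/3+\delta}\ll h,\qquad \sigma^4\ll h\ll\eta,\qquad
\ell\ll\eta\nu,\qquad d^8\ll M\le k\ll nd^{-24}.
\end{equation}
We will see that the random constraints raise the optimal value by almost
exactly $\ell$.

\subsection{A nearly flat sphere}\label{sec:flat}

The objects defined here depend only on $G_0$. Let $\bar x:=-\sigma K_h^{-1}c$
and $D:=g_0(\bar x)+(2+h)(\|\bar x\|^2-1)$. Completing the square gives
\begin{equation}\label{equ:square}
g_0(x)=D+(x-\bar x)^TK_h(x-\bar x)+(2+h)(1-\|x\|^2).
\end{equation}
Let $\mathcal E$ be spanned by the eigenvectors for
$\lambda_1,\ldots,\lambda_{d+3}$. By (F1), Lemma \ref{lem:resolvent} and
(\ref{equ:scales}), the following hold w.o.p.:
\begin{equation}\label{equ:good}
K_h\succ0,\qquad K_h\preceq2hI\text{ on }\mathcal E,\qquad
\|\bar x\|=o(1),\qquad D=-2+o(1).
\end{equation}
In particular, $D$ is a lower bound for $g_0$ on the ball.

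Choose orthonormal vectors $e,e',w_1,\ldots,w_d\in\mathcal E$, all orthogonal to
$\bar x$, and let $W$ be the matrix with columns $w_j$. Define
\[
u_0:=\bar x+\big(1-\nu-1/d-\|\bar x\|^2\big)^{1/2}e,\qquad
u=u(w):=u_0+d^{-1/2}Ww
\]
for unit vectors $w\in\RR^d$. Then $\|u\|^2=1-\nu$ and $u-\bar x\in\mathcal E$.
The number $\|\hat u\|^2=1+\sigma^2-\nu=1+O(d^{-4})$ does not depend on $w$. We
write $s_1:=\sqrt{2/n}\,\|\hat u\|^2\le s_0$ for the standard deviation of
$g_i(u)$.

\subsection{Reaching the feasible set}

The next lemma moves from $u$ to a feasible point. It allows a slightly
non-Gaussian law for the constraints, which we need in Section \ref{sec:hard}.

\begin{lemma}\label{lem:upper}
Fix a unit vector $w\in\RR^d$. Suppose that, given $G_0$, the matrices
$G_1,\ldots,G_m$ are independent with a common density, relative to the GOE
law, that is at most 2 and depends only on the restriction of the quadratic form
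to the plane $\Pi$ spanned by $\hat u_0$ and $Ww$. Put $\zeta_i:=g_i(u)/s_1$ and
$M':=m\,\EE[(\zeta_1-\tau)_+^2\mid G_0]$. Then w.o.p.\ there is a unit vector
$x$ with
\[
g_i(x)\le\theta-1/n\ \ \forall\ i\ge1,\qquad
g_0(x)\le D+\frac{M'}{2n}+O(d^{-4}\ell).
\]
\end{lemma}

\begin{proof}
Condition on a matrix $G_0$ that satisfies (\ref{equ:good}) and the conclusions
of Lemma \ref{lem:resolvent} for $K_\eta$. Let
$J:=\{i:\zeta_i>\tau-d^{-5}\}$. Each $\zeta_i$ has density at most $2\varphi$.
So $M'\le2M$, and truncating the $\zeta_i$ at $\log n$ has a negligible effect.
Chernoff bounds, (\ref{equ:counts}) and (\ref{equ:scales}) show that w.o.p.
\begin{equation}\label{equ:conc}
|J|\le k,\qquad \Big|\sum_{i=1}^m(\zeta_i-\tau)_+^2-M'\Big|\le d^{-4}M .
\end{equation}
Define $p\in\RR^J$ by $p_i:=s_1(\zeta_i-\tau+d^{-5})$. Since $k\le M\log^2n$,
\begin{equation}\label{equ:p}
\tfrac14\|p\|^2\le\tfrac14s_1^2\Big(\sqrt{M'+d^{-4}M}+d^{-5}\sqrt k\Big)^2
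\le\frac{M'}{2n}+O(d^{-4}\ell).
\end{equation}

Let $H\subset\RR^n$ be the orthogonal complement of $\mathcal E$ and $\bar x$,
and let $B_i$ be the projection of $G_i\hat u$ on $H$. Both $H$ and $e'$ are
orthogonal to $\Pi$, and $\hat u\in\Pi$. Hence $B_i$, the number
$(e')^TG_i\hat u$, and the block of $G_i$ on $H+\RR e'$ have their usual Gaussian
laws. They are independent of each other and of $\zeta_i$. In particular
$B_i\sim N(0,\|\hat u\|^2I_H/n)$. Let $B$ have the rows $B_i^T$, $i\in J$.

Let $N$ be the inverse of the compression of $K_\eta$ to $H$. The codimension of
$H$ is at most $d+4$, so Lemma \ref{lem:resolvent} and eigenvalue interlacing
give
\[
\|N\|\le2/\eta,\qquad
\tfrac1n\tr N\ge1-2\sqrt\eta-\frac{2(d+4)}{n\eta}=1-O(d^{-4}).
\]
For a fixed unit vector $y$, the form $y^TBNB^Ty$ is a weighted chi-square
variable with mean $\|\hat u\|^2\tr N/n$ and weights $O(1/(\eta n))$. By
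Bernstein's inequality, it deviates from its mean by more than $d^{-4}$ with
probability $\exp(-\Omega(nd^{-24}))$. A $\frac14$-net of at most $9^k$ points
and (\ref{equ:scales}) then show that w.o.p.\ $BNB^T\succeq(1-O(d^{-4}))I$.

Now set $z:=-\frac12NB^T(BNB^T)^{-1}p\in H$. Then $2Bz=-p$, and by
(\ref{equ:p}),
\begin{equation}\label{equ:z}
z^TK_\eta z=\tfrac14\,p^T(BNB^T)^{-1}p\le\frac{M'}{2n}+O(d^{-4}\ell).
\end{equation}
It follows that $\|z\|^2=O(\ell/\eta)\le\nu$. Put
\[
t:=(\nu-\|z\|^2)^{1/2},\qquad x:=u+z+te'.
\]
The three summands are orthogonal, so $\|x\|=1$. The vector $u-\bar x+te'$ has
norm at most 1 and lies in the $K_h$-invariant space $\mathcal E$, to which $z$
is orthogonal. Thus (\ref{equ:square}) gives $g_0(x)\le D+2h+z^TK_hz$. Since
$K_h\preceq K_\eta$, the bound on $g_0(x)$ follows from (\ref{equ:z}).

For the constraints, write
\[
g_i(x)=\big[g_i(u)+2B_i^Tz\big]+2t\,(e')^TG_i\hat u+(z+te')^TG_i(z+te').
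\]
The pair $(z,t)$ is determined by $B$ and the $\zeta_i$. Given these, the last
two terms are centered Gaussians with standard deviation $O(\sqrt{\nu/n})$, and
so is $2B_i^Tz$ for $i\notin J$. The bracket equals $s_1(\tau-d^{-5})$ for
$i\in J$, while $g_i(u)\le s_1(\tau-d^{-5})$ for $i\notin J$. Hence w.o.p., for
all $i$,
\[
g_i(x)\le s_1\tau-s_1d^{-5}+O(d^{-6}n^{-1/2}\log n)\le\theta-1/n. \qedhere
\]
\end{proof}

\subsection{A matching lower bound}

For Gaussian constraints $M'=M$, and Lemma \ref{lem:upper} gives
$\OPT\le D+\ell+O(d^{-4}\ell)$. To show that this is tight, let $r:=\sqrt\ell$,
let $Y$ be the set of $y\in\RR^m$ with $y\ge0$, $\|y\|=r$ and at most $k$
nonzero entries, and define
\[
L_y(x):=g_0(x)+\sum_{i=1}^my_i(g_i(x)-\theta),\qquad
\Phi(x):=\max_{y\in Y}L_y(x).
\]
Then $\Phi\le g_0$ on the feasible set.

We use the following form of Gordon's inequality \cite[Theorem 1.1]{Gordon}. Let
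$X_{xy}$ and $X'_{xy}$ be continuous centered Gaussian processes on a product of
compact sets. Suppose $\EE X_{xy}X_{x'y'}\ge\EE X'_{xy}X'_{x'y'}$ for all
indices, with equality when $x=x'$. Then, for every continuous deterministic
$t_y$,
\[
\EE\min_x\max_y\,(X_{xy}-t_y)\ge\EE\min_x\max_y\,(X'_{xy}-t_y).
\]

\begin{lemma}\label{lem:lower}
Under Assumption \ref{ass:model}, for every fixed $\epsilon_0>0$, w.h.p.
\[
\OPT\ge\min_{\|x\|\le1}\Phi(x)\ge D+(1-\epsilon_0d^{-3})\,\ell .
\]
\end{lemma}

\begin{proof}
Let $P$ and $P_0$ be the minima of $\Phi$ and $g_0$ on the unit sphere. We first
compare their means. Put $R:=\sqrt{1+r^2}$, and let
$\zeta,\zeta_0,\ldots,\zeta_m$ be fresh standard Gaussians. For unit $x$ and
$y\in Y$, define
\[
X_{xy}:=g_0(x)+\sum_{i\ge1}y_ig_i(x)+Rs_0\zeta,\qquad
X'_{xy}:=R\,g_0(x)+s_0\Big(\zeta_0+\sum_{i\ge1}y_i\zeta_i\Big).
\]
The difference of their covariances is
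$(r^2-y^Ty')\big(s_0^2-\EE g_0(x)g_0(x')\big)$, which is nonnegative and
vanishes when $x=x'$. Gordon's inequality with $t_y=\theta\sum_iy_i$ gives
\[
\EE P\ge R\,\EE P_0+s_0\,\EE\max_{y\in Y}\sum_{i\ge1}y_i(\zeta_i-\tau).
\]
As in (\ref{equ:conc}), w.o.p.\ the vector with entries $(\zeta_i-\tau)_+$ has
at most $k$ nonzero entries and squared norm at least $(1-d^{-4})M$. Taking $y$
proportional to it shows that the last expectation is at least
$(1-O(d^{-4}))r\sqrt M$. Here and below, the complement of a w.o.p.\ event
contributes negligibly, because the variables have polynomially bounded second
moments. Moreover,
\[
\EE P_0\ge(1+\sigma^2)\,\EE\lambda_{\min}(G_0)\ge-2(1+\sigma^2)\sqrt{1+1/n}
=-2-O(d^{-4}).
\]
Since $R-1\le\ell/2$ and $s_0r\sqrt M\ge2\ell$, we obtain
\begin{equation}\label{equ:mean}
\EE(P-P_0)\ge-\ell+2\ell-O(d^{-4}\ell)=\ell-O(d^{-4}\ell).
\end{equation}

Gaussian concentration would only locate $P$ to within $n^{-1/2}$, which may be
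far larger than $\ell$. We use the upper bound instead. By Lemma
\ref{lem:upper}, there are a constant $a\ge0$ and a w.o.p.\ event $\mathcal G$
on which $D\le P_0$ and
\[
Z:=D+\ell+ad^{-4}\ell-P\ge0 .
\]
Replacing $D$ by $P_0$ and using (\ref{equ:mean}) gives
$\EE[Z1_{\mathcal G}]=O(d^{-4}\ell)$. By Markov's inequality,
$Z\le\epsilon_0d^{-3}\ell$ with probability $1-O(1/d)$. This is the required
bound for $P$.

It remains to pass from the sphere to the ball. W.o.p.\ $P\le-1$, so consider
$x=t_0x'$ with $\|x'\|=1$, $0\le t_0\le1$ and $\Phi(x)\le-1$. For $y\in Y$,
write $L_y(tx')=\ell_2t^2+\ell_1t+\ell_0$. By (F3), $\ell_1=O(\sigma)$ and
$\ell_0=O(\sigma^2+\theta r\sqrt k)$, and both are $o(1)$. Hence
$\ell_2t_0^2\le-1/2$, so $L_y(tx')$ is decreasing on $[t_0,1]$. It follows that
$\Phi(x)\ge\Phi(x')\ge P$.
\end{proof}

Thus w.h.p.\ $\OPT=D+(1+o(1))\ell$. In particular, minimizing the objective over
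the ball alone gives a lower bound with relative error $O(n^{\beta-1})$.

\section{Hardness Above the Threshold}\label{sec:hard}

We now show that improving this error by any power of $n$ is as hard as
worst-case lattice problems. Recall that GapSVP asks for the approximate length
of a shortest nonzero vector in a given lattice, and SIVP asks for a full set of
linearly independent lattice vectors whose longest member is approximately as
short as possible. An algorithm for (\ref{equ:qcqp}) receives the data truncated
to a fixed polynomial number, at least $n$, of binary places. In the next
theorem, $\OPT$ is the optimal value of the instance it receives.

\begin{theorem}\label{the:hard}
Let Assumption \ref{ass:model} hold with $\beta^*<\beta<1$, and fix
$\epsilon,p_0>0$. Suppose that the output $\mathrm{LB}$ of some bounding
algorithm satisfies
\[
\Prob\big(\mathrm{LB}\ge\OPT-n^{\beta-1-\epsilon}\,|\OPT|\big)\ge p_0
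\]
for all large $n$. Then there are polynomial-time quantum algorithms that
approximate GapSVP and SIVP within polynomial factors on all lattices.
\end{theorem}

Our reduction is classical. Quantum computation enters only through the
following result. In the CLWE problem of dimension $d$, one is given independent
samples $(\xi,\chi)\in\RR^d\times[0,2\pi)$ with $\xi\sim N(0,I)$, and one must
distinguish two cases.
\begin{itemize}
\item {\em Uniform case.} The phase $\chi$ is uniform and independent of $\xi$.
\item {\em Structured case.} There is a uniformly random unit vector $w$, common
to all samples, such that $\chi=6\sqrt d\,w^T\xi+\xi_0 \pmod{2\pi}$, with
independent noise $\xi_0\sim N(0,1)$.
\end{itemize}

\begin{proposition}[Bruna, Regev, Song and Tang \cite{BRST}]\label{pro:clwe}
If a polynomial-time algorithm distinguishes the two cases with advantage
bounded below by a positive constant, then GapSVP and SIVP can be approximated
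within polynomial factors in quantum polynomial time.
\end{proposition}

\noindent The theorem of \cite{BRST} requires a frequency of at least
$2\sqrt d$ and a noise parameter in $(0,1)$, with polynomially bounded ratio. In
the normalization used there, our values are $6\sqrt{d/(2\pi)}$ and
$1/\sqrt{2\pi}$.

We turn samples into constraints as follows. Given $G_0$, compute $u_0$ and $W$
as in Section \ref{sec:flat}, and put
\[
\omega:=\frac{3d\sqrt n}{\|\hat u_0\|},\qquad
a:=\|\hat u\|^2-\frac1{d^2\|\hat u\|^2}.
\]
Neither number depends on $w$. For a GOE matrix $G$, the vector
$\sqrt n\,W^TG\hat u_0/\|\hat u_0\|$ is standard Gaussian, since it lists $d$
off-diagonal entries of $\sqrt n\,G$ in an orthonormal basis. Given a sample
$(\xi,\chi)$, set this vector equal to $\xi$ and draw the remaining entries of
$G$ afresh. Then {\em accept\/} $G$ with probability
\begin{equation}\label{equ:accept}
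\frac12+\frac12\sin\Big(\chi+\omega\big(\hat u_0^TG\hat u_0-\sqrt{2/n}\,a\tau\big)\Big).
\end{equation}

\begin{lemma}\label{lem:plant}
A sample is accepted with probability $1/2+o(1)$. In the uniform case, an
accepted matrix has the GOE law and is independent of $G_0$. In the structured
case, given $w$, accepted matrices satisfy the hypotheses of Lemma
\ref{lem:upper} with
\[
M'\le(1-4\epsilon_0d^{-3})M,\qquad \epsilon_0:=10^{-7}.
\]
\end{lemma}

\begin{proof}
Before the acceptance step, $G$ has the GOE law in both cases. In the uniform
case, the average of (\ref{equ:accept}) over $\chi$ is $1/2$ for every $G$,
which proves the claims for that case.

In the structured case, let $U:=\hat u\hat u^T-d^{-1}(Ww)(Ww)^T$. Then
\[
\omega\,G\bullet U=\omega\,\hat u_0^TG\hat u_0+2\omega d^{-1/2}(Ww)^TG\hat u_0
=\omega\,\hat u_0^TG\hat u_0+6\sqrt d\,w^T\xi .
\]
Averaging (\ref{equ:accept}) over the noise $\xi_0$, we find that $G$ is
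accepted with probability
\begin{equation}\label{equ:tilt}
\tfrac12\Big[1+e^{-1/2}\sin\Big(\omega\big(G\bullet U-\sqrt{2/n}\,a\tau\big)\Big)\Big].
\end{equation}
This depends only on the restriction of the form $G$ to $\Pi$.

Let $\zeta:=\hat u^TG\hat u/s_1$. The component of $U$ along the unit matrix
$\hat u\hat u^T/\|\hat u\|^2$ is $a$, and the orthogonal component has Frobenius
norm $b\le1/d$. So under the GOE law,
$G\bullet U=\sqrt{2/n}\,(a\zeta+b\zeta')$ with independent standard Gaussians
$\zeta,\zeta'$. Averaging (\ref{equ:tilt}) over $\zeta'$ gives
$\frac12[1+\kappa\sin(\Lambda(\zeta-\tau))]$, where
\[
\Lambda:=\omega a\sqrt{2/n}=(3\sqrt2+o(1))\,d,\qquad
\kappa:=\exp\big(-\tfrac12-\omega^2b^2/n\big)\ge e^{-10}.
\]
The acceptance probability is therefore $\frac12+O(e^{-\Lambda^2/2})$. By
(\ref{equ:tilt}), the density of an accepted matrix is at most 2.

Put $\phi(t):=t^2\varphi(\tau+t)$, so that $M=m\int_0^\infty\phi$. Then
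\[
M'=\big(1+O(e^{-\Lambda^2/2})\big)
\Big(M+\kappa m\int_0^\infty\phi(t)\sin(\Lambda t)\,dt\Big).
\]
We have $\phi(0)=0$, $\phi''(0)=2\varphi(\tau)$ and
$\int_0^\infty|\phi^{(4)}|=O((1+\tau)^4\varphi(\tau))$. Four integrations by
parts give
\[
\int_0^\infty\phi(t)\sin(\Lambda t)\,dt
=-\frac{\phi''(0)}{\Lambda^3}+\frac1{\Lambda^4}\int_0^\infty\phi^{(4)}(t)\sin(\Lambda t)\,dt
=-(2+o(1))\frac{\varphi(\tau)}{\Lambda^3},
\]
because $\tau=O(\sqrt{\log n})$. Since $M\le\sqrt{\pi/2}\,m\varphi(\tau)$, it
follows that $M'\le(1-\kappa\Lambda^{-3})M$ for large $n$. Finally,
$\kappa\Lambda^{-3}\ge e^{-10}/(80d^3)\ge4\epsilon_0d^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:hard}]
Choose $\delta$ as in Section \ref{sec:value}, and such that $3\delta<\epsilon$
and $1/\delta$ is an integer. Given CLWE samples of dimension $d$, put
$n:=d^{1/\delta}$ and run the following test.
\begin{enumerate}
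\item Draw $G_0$, and compute $D$, $u_0$ and $W$.
\item Apply (\ref{equ:accept}) to $3m$ samples, and let $G_1,\ldots,G_m$ be the
first $m$ accepted matrices.
\item Run the bounding algorithm on the corresponding instance of
(\ref{equ:qcqp}), and express its output $\mathrm{LB}$ on the scale of
(\ref{equ:scaled}).
\item Answer ``uniform'' if $\mathrm{LB}\ge T:=D+(1-3\epsilon_0d^{-3})\ell$.
\end{enumerate}
Otherwise, or if Step 1 or 2 cannot be completed, answer ``structured''. These
two steps succeed w.o.p., and the test takes time polynomial in $d$.

In the uniform case, the instance follows Assumption \ref{ass:model}, by Lemma
\ref{lem:plant}. W.h.p.\ the error allowed to the algorithm is, after scaling,
$O(n^{\beta-1-\epsilon})=o(d^{-3}\ell)$. By Lemma \ref{lem:lower}, with
probability at least $p_0-o(1)$,
\[
\mathrm{LB}\ge D+(1-2\epsilon_0d^{-3})\ell>T .
\]
In the structured case the instance has a different law, but the output is still
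a valid lower bound. By Lemmas \ref{lem:upper} and \ref{lem:plant}, w.o.p.
\[
\mathrm{LB}\le\OPT\le D+(1-4\epsilon_0d^{-3})\ell+O(d^{-4}\ell)<T .
\]
The test thus has advantage $p_0-o(1)$, and Proposition \ref{pro:clwe} applies.

We have argued in exact arithmetic, and finite precision changes nothing.
Truncating the data moves each $g_i$, and hence $\Phi$, by at most
$2^{-n}n^{O(1)}$ on the ball. The point of Lemma \ref{lem:upper} has slack $1/n$
in every random constraint, and Lemma \ref{lem:lower} bounds $\Phi$ on the whole
ball. So both estimates of $\OPT$ persist up to exponentially small errors.
W.h.p.\ the eigenvalue gaps of $C$, and the absolute values of the coordinates
of $c$ in its eigenbasis, exceed $2^{-n}$. Step 1 can therefore be carried out,
using Gram--Schmidt, to any polynomial number of digits in polynomial time.
Since each $G_i$ has density at most 2 relative to the GOE law, polynomially
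many working digits make all acceptance decisions and truncated data agree
w.h.p.\ with the exact ones.
\end{proof}

\begin{corollary}
Let Assumption \ref{ass:model} hold with $\beta^*<\beta<1$. Suppose that GapSVP
or SIVP has no polynomial-time quantum approximation within a polynomial factor.
\begin{itemize}
\item[(a)] No relaxation of (\ref{equ:qcqp}) whose value is computable within
$1/n$ in polynomial time attains the optimal value with probability bounded away
from zero.
\item[(b)] No algorithm that always returns the optimal value of
(\ref{equ:qcqp}) within $1/n$ stops in polynomial time with probability bounded
away from zero. In particular, none has polynomial expected running time.
\end{itemize}
\end{corollary}

\begin{proof}
Subtract $1/n$ from the computed value. In case (b), return $-\infty$ if the
time limit is reached. Either way we obtain a bounding algorithm, to which
Theorem \ref{the:hard} applies with $\epsilon=1/3$. The last claim follows from
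Markov's inequality.
\end{proof}

We close with the limits of these results. Theorem \ref{the:hard} relies on the
validity of the bound for instances outside the Gaussian model, so it does not
exclude a heuristic that usually finds the minimizer without proving it optimal.
It also relies on the constraints being inequalities. For equations,
$(\zeta-\tau)_+^2$ would be replaced by the smooth function $(\zeta-\tau)^2$,
whose mean the ripple hardly changes, and we do not know whether the threshold
for certification is then larger. Finally, our arguments do not cover
$\beta=\beta^*$, $\beta\ge1$, or the ensemble with independent eigenvalues used
in \cite{BY}. In particular, they give no hardness for $\alpha=0$, where
$\beta^*=1$.

\end{document}
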